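# Barely identifiable: The sample complexity of strong learning for locally unambiguous PCFGs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2021) showed that a PCFG which is anchored, minimal, complete and locally unambiguous is determined by its distribution over strings, and that its productions are determined by its language alone. We ask how close the distributions of two such grammars can be. They can be doubly exponentially close, even when no production is rare and sentences are short on average. For grammars of size $n$ with parameters at least $\mu$ and expected length at most $1/\mu$, where $\mu\le n^{-2}$, strong learning requires $\mu^{-2^{\Omega(n)}}\epsilon^{-2}\log(1/\delta)$ sentences. We give an algorithm that uses $\mu^{-2^{O(n\log n)}}\epsilon^{-2}\log(1/\delta)$. The same construction shows that the existing estimator has no computable sample bound, and that membership in the class is undecidable.

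**Keywords:** context-free grammars; strong learning; local unambiguity; sample complexity.

## 1. Introduction

Clark (2021), building on Clark and Fijalkow (2020), defined classes $\mathfrak P_r$ of probabilistic context-free grammars (PCFGs) that can be strongly learned from strings: the learner recovers the productions of the target and their probabilities. Behind this lies a rigidity theorem, which says that non-isomorphic grammars in the class generate different languages. Any structural difference is therefore witnessed by a sentence that is possible under one grammar and impossible under the other.

How far apart does this force the two distributions to be? Suppose that the grammars have size $n$ and that every production has probability at least $\mu$. A natural guess is $\mu^{\mathrm{poly}(n)}$, and for unambiguous grammars this is correct. But the class requires only *local* unambiguity, and we show that this relaxation costs one further exponential. There are two grammars in the class that bracket a constant fraction of their sentences differently, and whose string distributions are at distance $\mu^{2^{\Omega(n)}}$. This gives a doubly exponential lower bound for every strong learner (Theorem 6), which is our main result. It is tight in the accuracy and confidence, and tight up to a factor $\log n$ in the top exponent (Theorem 12).

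The construction has two further consequences. Firstly, it answers the questions left open in Section 6 of Clark (2021): we cannot decide whether a grammar is in the class, nor whether a PCFG is equivalent to one that is (Theorem 13). Secondly, the estimator of that paper, although consistent, has no computable sample bound (Theorem 14).

The two papers above prove consistency and give no rates. Cohen and Smith (2012) give sample bounds for log-loss, which concern the distribution rather than the grammar, and Hsu et al. (2012) study identifiability. For hidden Markov models, Sharan et al. (2017) show that polynomially many samples may not suffice to recover the parameters, and Zubia and Jansen (2026) study the complexity of deciding identifiability. Moitra and Valiant (2010) prove a singly exponential lower bound for Gaussian mixtures. We know of no earlier doubly exponential lower bound for an identifiable class of probabilistic grammars. Our upper bound follows the plan of Belkin and Sinha (2010), which is to reduce to finitely many polynomials and then eliminate quantifiers. Their first step uses the Hilbert basis theorem and gives no explicit bound, so we have to replace it.

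## 2. Technical Preliminaries

We fix $r\ge2$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $r$ and on nothing else. The class $\mathcal G_r$ consists of the CFGs, with terminals $\Sigma$ and start symbol $S$, whose productions have one of two forms:

- $A\to B_1\dots B_k$, with $1\le k\le r$ and all $B_i\ne S$;
- $A\to a$, with $A\ne S$. These are the *lexical* productions.

Productions $A\to A$ are excluded throughout. The *size* of a grammar is the number of symbol occurrences in its productions. Isomorphisms fix the terminals.

A *context* is a pair of strings $\kappa=u\square v$, and $\kappa[w]=uwv$. Contexts form a monoid under $(u\square v)(u'\square v')=uu'\square v'v$, with identity $\square$. For a language $L$ we write $w^\triangleright=\{\kappa\mid\kappa[w]\in L\}$. We recall the conditions of Clark (2021), of which the first goes back to Stratos et al. (2016).

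**Definition 1** *Let $G\in\mathcal G_r$ generate $L$.*

- *$G$ is* anchored *if every $A\ne S$ has an* anchor, *a terminal $a$ that occurs in the production $A\to a$ and in no other. We write $\phi$ for the homomorphism that replaces each such nonterminal by a chosen anchor and fixes terminals.*
- *A possible production $A\to\alpha$ is* valid *if $\phi(A)^\triangleright\subseteq\phi(\alpha)^\triangleright$, or, when $A=S$, if $\phi(\alpha)\in L$. It is* redundant *if it is the composition of two valid productions. $G$ is* complete *if its productions are exactly the valid, non-redundant ones of the forms allowed in $\mathcal G_r$.*
- *$G$ is* minimal *if no anchored grammar in $\mathcal G_r$ for $L$ has fewer nonterminals.*
- *A production $A\to B_1\dots B_k$ is* locally unambiguous (LUA) *if there is a sentence $\kappa[u_1\dots u_k]$ all of whose trees use it with each $B_i$ spanning the displayed $u_i$. Lexical productions are treated likewise. $G$ is LUA if all its productions are.*

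*$\mathfrak G_r$ is the class of grammars with all four properties. $\mathfrak P_r$ is the class of PCFGs of finite expected length whose underlying CFG is in $\mathfrak G_r$.*

Call $A\to\alpha$ *derivable* if $A\Rightarrow^+\alpha$. In an anchored grammar derivable productions are valid, and adding valid productions does not change the language. Hence in a minimal grammar anchors $a,b$ of different nonterminals have $a^\triangleright\ne b^\triangleright$, since otherwise we could merge the nonterminals. In particular there are no cycles of unary productions.

We use three facts about $G\in\mathfrak G_r$ from Section 4 of Clark (2021).

- Every valid production is derivable.
- Every anchor $a$ is *essential*: some $\kappa\in a^\triangleright$ lies in no $b^\triangleright\subsetneq a^\triangleright$ with $b\in\Sigma$ (Lemma 9 there).
- $G$ is determined up to isomorphism by its language (Theorem 10 there).

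**Definition 2** *$\mathfrak P_r(n,\mu)$ consists of the PCFGs in $\mathfrak P_r$ of size at most $n$, with all parameters at least $\mu$ and expected sentence length at most $1/\mu$. A learner* succeeds *if it returns a PCFG isomorphic to the target with every parameter within $\epsilon$ of the true value. $N_r(n,\mu,\epsilon,\delta)$ is the least $N$ such that, for each alphabet of at most $n$ letters, some learner given $N$ independent sentences succeeds with probability at least $1-\delta$ on every target in $\mathfrak P_r(n,\mu)$ over that alphabet.*

### 2.1. Context automata

A *context automaton* is a weighted two-tape automaton whose tapes we read as the two sides of a context. It has finitely many states, including one final state with no outgoing transitions. Each transition has a real weight and a label $d\square$ or $\square d$, for a letter $d$. We delete states that cannot reach the final state.

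The label and weight of a path are the products of those of its transitions. A state $q$ defines the formal sum $f_q=\sum_\kappa f_q(\kappa)\kappa$, where $f_q(\kappa)$ is the total weight of the paths labelled $\kappa$ from $q$ to the final state. The automaton is *stochastic* if the weights leaving each non-final state are positive and sum to 1.

A *module* is a context automaton with an entry state that has no incoming transitions. It computes the sum defined by its entry state, and we call its final state the exit.

## 3. Distributions over contexts

Local unambiguity is a condition on supports. So we first show that two distributions with different supports can be extremely close.

We write a tiny constant as a moderate term minus a sum of error terms, each of which vanishes on a correct sequence of doublings. The error terms involve tiny weights, but these can be hidden inside large ones. Detecting errors nondeterministically is a standard device (Meyer and Stockmeyer, 1972), and our way of making weights positive is a variant of that of Turakainen (1969).

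**Lemma 3** *For all $m\ge1$ and $0<\lambda\le1$ there is a stochastic context automaton over $\{\mathtt0,\mathtt1\}$ with $O(m)$ transitions, and with states $p,p'$ defining distributions $f,g$, such that:*

1. *neither of the supports of $f$ and $g$ contains the other;*
2. *$\|f-g\|_1\le4\lambda^{2^m}$;*
3. *every transition has probability $\Omega(\lambda/m)$, and from every state the expected number of steps to the final state is $O(m)$.*

**Proof** For even $j$ let $t_j=\mathtt0\square$ and $e_j=\mathtt1\square$. For odd $j$ let $t_j=\square\mathtt0$ and $e_j=\square\mathtt1$. Contexts whose indices have different parity commute. For $k\in\mathbb N^{m+1}$ put
$$\kappa(k)=t_0^{k_0}e_0\,t_1^{k_1}e_1\cdots t_m^{k_m}e_m .$$
This map is injective. Let $\rho_j=\lambda^{2^{m-j}}$, so that $\rho_{j-1}=\rho_j^2$. Telescoping gives
$$\lambda^{k_m}-\rho_0=(\rho_0^{k_0}-\rho_0)+\sum_{j=1}^m\bigl(\rho_j^{k_j}-\rho_j^{2k_{j-1}}\bigr).\tag{1}$$

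*The error terms.* For commuting $s,t$, the rational expression
$$U(s,t)=(st^2)^*\bigl(tt^*+ss^*(\square+t)\bigr)$$
produces each $s^it^{i'}$ with $i'\ne2i$ exactly once, and nothing else. Similarly $U_0(t)=\square+t^2t^*$ produces each $t^i$ with $i\ne1$. Put
$$E_0=\bigl(U_0(\rho_0t_0)-\rho_0U_0(t_0)\bigr)e_0,\qquad 
E_j=\bigl(U(t_{j-1},\rho_jt_j)-U(\rho_j^2t_{j-1},t_j)\bigr)e_{j-1}e_j .$$
The coefficients of $E_j$ are the values of the $j$th term on the right of (1). The position automaton of this expression is a module of bounded size with weights in $[-1,1]$. Every path from its entry to its exit has a label with $k_j\ne2k_{j-1}$, or with $k_0\ne1$ if $j=0$.

*Hiding the small weights.* Replace each state $q$ of this module by $(q,+)$ and $(q,-)$. Replace each transition of weight $w$ by transitions of weight $(2+w)/2$ that keep the sign and transitions of weight $(2-w)/2$ that change it. Consider a path with weights $w_1,\dots,w_l$. Its lifts that start with sign $+$ and end with sign $\pm$ have total weight $(2^l\pm\prod_i w_i)/2$.

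Taking each sign in turn for the exit, we obtain modules computing $E_j^+$ and $E_j^-$, with $E_j^+-E_j^-=E_j$. All their weights lie in $[1/2,3/2]$, and their paths have the same labels as before.

*Assembly.* Let $H_j=t_j^*e_j$ and $R=(\lambda t_m)^*e_m$, and put
$$\begin{aligned}
f_0&=H_0\cdots H_{m-1}R+\sum_{j=0}^mH_0\cdots H_{j-2}\,E_j^-\,H_{j+1}\cdots H_m,\\
g_0&=\sum_{j=0}^mH_0\cdots H_{j-2}\,E_j^+\,H_{j+1}\cdots H_m .
\end{aligned}$$
Each is computed by $O(m)$ modules glued at their entries and exits. We use one chain of $H$-modules for all the prefixes and one for all the suffixes, with the other modules as bridges between the two chains. By (1),
$$f_0-g_0=\rho_0\sum_k\kappa(k).$$
For $k=(1,2,4,\dots,2^m)$ no error module applies, so $g_0(\kappa(k))=0<f_0(\kappa(k))$.

*Normalisation.* Multiply the weight of every transition that emits $\mathtt0$ by $\tau$, and of every transition that emits $\mathtt1$ by $1-\tau$. Here $\tau\le1/2$ is an absolute constant, small enough that within any module the $\mathtt0$-transitions leaving a state have total weight at most $1/2$. Now each $H_j$ has total weight 1, so $\|f_0-g_0\|_1=\rho_0$. The term containing $R$ gives $\|f_0\|_1\ge1/2$.

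A path within a module emits $\mathtt1$ at most twice. So from any state of any module, the paths to the exit have total weight $\Theta(1)$ and weighted mean length $O(1)$.

Identify the final states of the two automata, and add states $p,p'$ computing
$$(\mathtt0\square)f_0+(\mathtt1\square)g_0\qquad\text{and}\qquad(\mathtt0\square)g_0+(\mathtt1\square)f_0 .$$
These sums have incomparable supports, have the same total weight, which is at least $1/2$, and are at distance $2\rho_0$.

Let $I(q)$ be the total weight of the paths from $q$ to the final state. It lies between $\Omega(1)$ and $O(m)$. Multiplying each transition from $q$ to $q'$ by $I(q')/I(q)$ makes the automaton stochastic. This gives the first two claims and the bound on the probabilities. Finally, a path traverses at most $m+1$ modules, and given which ones they are, it spends an expected $O(1)$ steps in each. ■

## 4. From automata to grammars

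We now use an attachment ambiguity: the string $bac$ can be bracketed as $(ba)c$ or as $b(ac)$. We put the first bracketing in contexts drawn from $f$ and the second in contexts drawn from $g$. The difficulty is to satisfy the structural conditions for all the other productions without revealing which bracketing is used. For this we take four copies of the automaton.

Take any context automaton with positive weights and with states $p,p'$ defining $f,g$. Append to its final state a chain of $r$ transitions with label $\mathtt1\square$ and weight 1, and call the new final state $z$. This multiplies $f$ and $g$ by a fixed context, and we keep the names $f,g$. A state within $r$ steps of $z$ lies on the chain. It has just one path to $z$, and every path from $p$ or $p'$ to $z$ passes through it.

The grammar has the following terminals, all distinct:

- $x$, $y$, and four copies $q_1,\dots,q_4$ of each state $q$;
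- the *plain* terminals, which are the letters of the automaton, $a,b,c,\#$, and a *marker* $\langle q,i,j\rangle$ for each state $q$, each $i\in\{1,2\}$ and each $j\in\{3,4\}$;
- two terminals $\hat d,\check d$ for each plain terminal $d$.

Each terminal $d$ has its own nonterminal $[[d]]$, with the lexical production $[[d]]\to d$. We abbreviate $[[d]]\to[[d_1]][[d_2]]$ as $d\rightsquigarrow d_1d_2$, and similarly for $S$. The remaining productions are below, where $i\in\{1,2\}$, $j\in\{3,4\}$ and $h\in\{1,2,3,4\}$. The weights will be used in Section 4.1.

| | Productions | Weight |
|---|---|---|
| (P1) | $q_h\rightsquigarrow d\,q'_h$ for a transition from $q$ to $q'$ labelled $d\square$, and $q_h\rightsquigarrow q'_h\,d$ for one labelled $\square d$ | that of the transition |
| (P2) | $z_i\rightsquigarrow xc$ and $z_j\rightsquigarrow by$ | $1$ |
| (P3) | $S\rightsquigarrow\#\,p_i$ and $S\rightsquigarrow\#\,p'_j$ | $1$ |
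| (P4) | $S\rightsquigarrow\langle q,i,j\rangle\,q_i$ and $S\rightsquigarrow\langle q,i,j\rangle\,q_j$ | $1/m$ |
| (P5) | $S\rightsquigarrow\hat d\,d$ and $S\rightsquigarrow\check d\,\hat d$, for plain $d$ | $1/m$ |
| (P6) | $x\rightsquigarrow ba$ and $y\rightsquigarrow ac$ | $\eta$ and $1-\eta$ |

For $\eta\in[0,1]$ we call this grammar $G_\eta$, omitting a production if its weight is zero.

**Lemma 4** *Let $L$ be the language of $G_\eta$.*

1. *If $d,d'$ are terminals with $d^\triangleright\subseteq d'^\triangleright$, then $d=d'$. In any anchored grammar for $L$, each of these terminals is the only anchor of some nonterminal.*
2. *If the supports of $f$ and $g$ are incomparable, then $G_\eta\in\mathfrak G_r$.*

**Proof** Write $L(d)$ for the set of strings derived from $[[d]]$. Suppose that $d^\triangleright\subseteq u^\triangleright$ and $1\le|u|\le r$. We claim that $u\in L(d)$, provided that either $|u|=1$ or the supports are incomparable. In the latter case fix $\kappa$ with $f(\kappa)>0=g(\kappa)$.

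For plain $d$, the contexts $\hat d\square$, $\check d\square$ and $\square\hat d$ admit only $d$, $\hat d$ and $\check d$ respectively. This proves the claim for those terminals.

Next let $d=x$, and let $M=\langle z,1,3\rangle$. The sentences beginning with $M$ are $Mz_1$, $Mz_3$, $Mxc$, $Mby$ and $Mbac$. The context $M\square c$ therefore forces $u\in\{x,ba\}$. If $u\notin L(x)$, then $u=ba$ and $\eta=0$. But then $\#\kappa[xc]\in L$ and $\#\kappa[bac]\notin L$, a contradiction. The case $d=y$ is symmetric.

Now let $d=q_i$ with $i\in\{1,2\}$, and suppose that $u\notin L(q_i)$. The contexts $\langle q,i,3\rangle\square$ and $\langle q,i,4\rangle\square$ force $u\in L(q_3)\cap L(q_4)$. A string in this intersection contains no copy of a state. So $u=\kappa'[v]$, where $\kappa'$ labels a path from $q$ to $z$ and $v\in\{by,bac\}\setminus L(z_i)$. In particular $|u|\ge2$.

Since $|u|\le r$, the state $q$ lies on the final chain. Hence $\kappa=\kappa''\kappa'$, where $\kappa''$ labels a path from $p$ to $q$, and so $\#\kappa''[q_i]\in L$. However $\#\kappa''[u]=\#\kappa[v]\notin L$, because copies 1 and 2 cannot produce $v$, and copies 3 and 4 cannot produce $\kappa$ after $\#$. This is a contradiction. The case $d=q_j$ is symmetric, and the claim is proved.

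The only string of length one in $L(d)$ is $d$, which gives the first sentence of part 1. In any anchored grammar for $L$, the terminal $d$ is introduced in some tree by a production $A\to d$. Every anchor $d'$ of $A$ has $d'^\triangleright\subseteq d^\triangleright$, so $d'=d$. This proves part 1, and shows that $G_\eta$ is minimal.

For part 2, the claim shows that every valid production is derivable; for productions of $S$ this is immediate. A production whose derivation takes two or more steps is redundant. No lexical or binary production is redundant, since that would require a valid unary production, and there are none. So $G_\eta$ is complete.

It remains to check LUA. This is trivial for the lexical productions. Each production of $S$ gives a sentence of length two with only one tree. For a production $q_h\rightsquigarrow v$ in (P1) or (P2), take a marker $M$ for $q$ that mentions $h$; then $Mv$ has only one tree. Every tree of $\#\kappa[bac]$ uses $x\rightsquigarrow ba$, when that production is present, and $y\rightsquigarrow ac$ is symmetric. ■

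### 4.1. Parameters

Apply the construction to the automaton of Lemma 3. Give the productions $[[q_h]]\to q_h$ weight $1/m$, and the other lexical productions weight 1. Let $I(A)$ be the total weight of the trees with root $A$. As usual, we obtain a PCFG by multiplying the weight of $A\to\alpha$ by $\prod_{B\in\alpha}I(B)/I(A)$, where the product is over occurrences of nonterminals. Write $\mathbb P_\eta$ for its distribution over strings.

**Lemma 5** *For $\eta\in\{0,1\}\cup[1/4,3/4]$, this PCFG is in $\mathfrak P_r$. Its size and expected length are $O(m)$, its parameters are $\Omega(\lambda/m)$, and each nonterminal occurs in a random tree with probability $\Omega(1/m)$. Moreover*
$$\mathbb P_\eta=\eta\,\mathbb P_1+(1-\eta)\,\mathbb P_0,\qquad\|\mathbb P_1-\mathbb P_0\|_1\le\tfrac43\lambda^{2^m}.$$

**Proof** We have $I([[x]])=1+\eta$ and $I([[y]])=2-\eta$. The value $I([[q_h]])$ is one of these two numbers plus $1/m$ times the expected number of states on a path from $q$, and so it is $\Theta(1)$. Hence $6\le I(S)=O(1)$. Also $I(S)$ does not depend on $\eta$, because the productions in (P3) and (P4) come in pairs, one leading to $x$ and one to $y$.

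Normalising thus changes each weight by a bounded factor, which gives the bound on the parameters. The productions (P2), (P4) and (P5) give the bound for nonterminals. A path prefix contributes to the expected number of nodes $[[q_h]]$ in proportion to its probability in the automaton, up to a bounded factor. So the expected length is $O(m)$, and Lemma 4 gives membership in $\mathfrak P_r$.

Only sentences containing $bac$ can depend on $\eta$. The weight of $\langle q,i,j\rangle\kappa[bac]$ is $f_q(\kappa)(\eta+1-\eta)/m$, which does not. For the others,
$$\mathbb P_\eta(\#\kappa[bac])=\frac{2\bigl(\eta f(\kappa)+(1-\eta)g(\kappa)\bigr)}{I(S)} .$$
The last two claims now follow from Lemma 3. ■

The sentences $\#\kappa[bac]$ have total probability $2/I(S)=\Omega(1)$. The grammar $G_1$ always brackets them as $(ba)c$, and $G_0$ always as $b(ac)$.

**Theorem 6** *Let $n$ be sufficiently large and $0<\mu\le n^{-2}$. Then $\mathfrak P_r(n,\mu)$ contains two non-isomorphic PCFGs whose string distributions are at total variation distance at most $\mu^{2^{\Omega(n)}}$. For $\epsilon\le1/16$ and $\delta\le1/8$,*
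$$N_r(n,\mu,\epsilon,\delta)\ \ge\ \mu^{-2^{\Omega(n)}}\,\frac{\log(1/\delta)}{\epsilon^2}.$$

**Proof** Take $\lambda=\sqrt\mu$ and $m=\lfloor n/C\rfloor$, for a large constant $C$. The PCFGs of Lemma 5 then have size and expected length at most $n$, and parameters at least $\lambda/n\ge\mu$. Put $\rho=\lambda^{2^m}=\mu^{2^{m-1}}$. The grammars $G_0$ and $G_1$ give the first claim.

For the second take $\eta,\eta'=1/2\pm4\epsilon$. The parameter of $x\rightsquigarrow ba$ is $\eta/(1+\eta)$, and its two values differ by more than $2\epsilon$. A successful learner therefore distinguishes the two targets. Since $\mathbb P_{\eta'}\ge|\mathbb P_1-\mathbb P_0|/4$ pointwise,
$$\mathrm{KL}(\mathbb P_\eta\|\mathbb P_{\eta'})\le\sum_w\frac{(8\epsilon)^2(\mathbb P_1(w)-\mathbb P_0(w))^2}{\mathbb P_{\eta'}(w)}\le256\,\epsilon^2\|\mathbb P_1-\mathbb P_0\|_1\le400\,\epsilon^2\rho .$$
The two error probabilities of any test on $N$ samples sum to at least $\frac12\exp(-N\,\mathrm{KL})$ (Tsybakov, 2009, Chapter 2). Hence $N\ge\log(1/(4\delta))/(400\epsilon^2\rho)$. ■

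## 5. Algorithm

We now show that there is no third exponential. The sentences that witness LUA can be uncomputably long, as we shall see in Section 6, so the learner must manage without them. We first reduce to strings of bounded length. For this we combine the free differential calculus of Fox (1953) with the division ring method of Harju and Karhumäki (1991).

### 5.1. Short strings

We identify a real function on $\Sigma^*$ with a formal series in noncommuting letters.

**Definition 7** *A* presentation *of a series $F$ consists of series $Y=(Y_a)_{a\in\Sigma}$ and real noncommutative polynomials $(\psi_a)_{a\in\Sigma}$ and $\sigma$, all without constant term, such that $a=\psi_a(Y)$ for all $a$, and $F=\sigma(Y)$. Its* size *is the total length of the monomials of these polynomials.*

The linear part of $\psi$ is necessarily invertible, and every series has a unique expansion in the products $Y_w=Y_{w_1}\cdots Y_{w_k}$. Conversely, any $\psi$ with invertible linear part determines $Y$. We need a standard row reduction argument.

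**Lemma 8** *Let $K$ be a division ring and $t$ a central variable. Let $B$ be a matrix over $K[t]$ with $k$ rows and entries of degree less than $s$. If $v$ is a vector over $K[[t]]$ with $Bv\equiv0\pmod{t^{ks+1}}$, then there is a vector $\tilde v\equiv v\pmod t$ over $K[[t]]$ with $B\tilde v=0$.*

**Proof** Delete zero rows whenever they appear. Suppose the rows satisfy a nontrivial relation $\sum c_iB_i(0)=0$. Among the rows with $c_i\ne0$, replace one of greatest degree by $t^{-1}\sum c_iB_i$. This preserves the kernel, lowers $\sum_i(1+\deg B_i)$, and costs one power of $t$ in the congruence. After at most $ks$ steps the rows of $B(0)$ are independent, and still $Bv\equiv0\pmod t$. Now $B$ has a right inverse $B^+$ over $K[[t]]$, and we take $\tilde v=v-B^+Bv$. ■

**Lemma 9** *There is an $\ell=O(s^6)$ such that two series $F,F'$ with presentations of size at most $s$ are equal if they agree on all strings of length at most $\ell$.*

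**Proof** Let the presentations be $(Y,\psi,\sigma)$ and $(Z,\psi',\sigma')$. Note that $|\Sigma|\le s$. We work in the ring of formal sums of contexts. For a series $h$ put $\partial_ah=\sum_{u,v}h(uav)\,u\square v$. Telescoping gives
$$h\square-\square h=\sum_a(\partial_ah)\,\beta_a,\qquad\text{where }\beta_a=a\square-\square a.\tag{2}$$

Define $\partial^Y_b$ in the same way from the expansion in $Y$. Let $\Gamma=(\partial_aF)_a$ and $\gamma=(\partial_b^Y\sigma(Y))_b$ be row vectors, and let $J_{ab}=\partial_b^Y\psi_a(Y)$. The chain rule gives $\Gamma J=\gamma$. Using $Z$ we have likewise $\Gamma'J'=\gamma'$.

The free real algebra on generators $\zeta_a$ embeds in a real division algebra $K$ (Neumann, 1949). Let $\mathcal O=K[[t]]$. The assignment $Z_a\mapsto t\zeta_a$ extends to an injective anti-homomorphism $\iota$ from series to $\mathcal O$, which preserves the order of vanishing. The map $Y_w\square h\mapsto\iota(h)Y_w$ then embeds the ring of formal sums of contexts in $\mathcal O\langle\!\langle Y\rangle\!\rangle$, where the $Y_a$ are indeterminates commuting with $\mathcal O$.

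Modulo $t$, the constant terms of $J$ and $J'$ are the linear parts of $\psi$ and $\psi'$, so both matrices are invertible. Put $d=4s^3$, and write $\equiv_d$ for agreement of the coefficients of all $Y_w$ with $|w|\le d$.

*Step 1. There are $\tilde J\equiv J$ and $\tilde\gamma\equiv\gamma\pmod t$ with $\Gamma'\tilde J\equiv_d\tilde\gamma$, where row $a$ of $\tilde J$ uses only proper prefixes of monomials of $\psi_a$, and $\tilde\gamma$ uses only those of $\sigma$.*

Fix a column $b$. There are at most $s$ unknown coefficients, and one homogeneous linear equation for each $w$ with $|w|\le d$. Since $K((t))$ is a division ring, we can select at most $s$ words whose equations imply all the others. The coefficients of $J$ and $\gamma$ satisfy these equations modulo $t^{\ell-d}$, because $\Gamma'J-\gamma=(\Gamma'-\Gamma)J$.

To make the equations polynomial in $t$, write $\Gamma'\tilde J_{\cdot b}=\gamma'\chi$, where $J'\chi=\tilde J_{\cdot b}$. Add as unknowns the coefficients of $\chi$ at all suffixes of the selected words. Add as equations the corresponding coefficients of $J'\chi=\tilde J_{\cdot b}$. These determine the new unknowns, as elements of $\mathcal O$, from the old ones.

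The entries of $J'$ and $\gamma'$ are real combinations of terms $Z_u\square Z_v$ with $|v|<s$. Their coefficients are therefore polynomials in $t$ of degree less than $s$. We have $O(s^5)$ such equations, with a solution modulo $t^{\ell-d}$, and Lemma 8 applies for some $\ell=O(s^6)$.

*Step 2. With $\xi=\tilde J^{-1}\beta$, the series $E=\sigma(Y)-\iota(F')-\tilde\gamma\xi$ is zero.*

We have $\sigma(Y)\equiv_dF'\square$ and $\tilde\gamma\tilde J^{-1}\equiv_d\Gamma'$. So (2), applied to $F'$, gives $E\equiv_d0$.

Let $W$ be the left $K((t))$-span of all $Y_u$ and $Y_u\xi_b$, where $u$ is a factor of a monomial of $\psi$ or $\sigma$. Then $E\in W$ and $\dim W\le d$. Let $\nabla_a$ delete an initial $Y_a$ from a monomial, sending other monomials to zero. Let $\tilde J_0$ be the constant term of $\tilde J$. From $\tilde J\xi=\beta$ we get
$$\tilde J_0\nabla_a\xi=\nabla_a\beta-(\nabla_a\tilde J)\xi .$$
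Since $\beta_b=\psi_b(Y)-\iota(b)$, it follows that $W$ is closed under every $\nabla_a$.

Let $W_i$ consist of the elements of $W$ with no terms of degree below $i$. If $W_i=W_{i+1}$, then applying the $\nabla_a$ shows that $W_{i+1}=W_{i+2}$. The $W_i$ have zero intersection, so $W_d=0$, and $E=0$.

*Step 3.* Define $\mathrm{ev}(\sum h_wY_w)=\sum h_w\,\iota(Y_w)$, which converges in $\mathcal O$. Since $\mathrm{ev}(hh')=\sum_wh_w\,\mathrm{ev}(h')\,\iota(Y_w)$, its kernel is a left ideal. The kernel contains every $\beta_a$, and therefore $\tilde\gamma\xi$. Hence $0=\mathrm{ev}(E)=\iota(F)-\iota(F')$. ■

Fix $\Sigma$ with $|\Sigma|\le n$. A *candidate* is an anchored CFG in $\mathcal G_r$ over $\Sigma$, of size at most $n$, with no unary cycles and no unreachable nonterminals. The CFG of any target is a candidate.

**Lemma 10** *There is an $\ell=n^{O(1)}$ such that the following hold for candidates with positive weights.*

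1. *If two of them agree on all strings of length at most $\ell$, they agree on all strings.*
2. *If the weights of all strings of length at most $\ell$ have derivative zero along some direction in parameter space, then so do the weights of all strings.*

**Proof** If $a=\phi(A)$, let $Y_a$ be the series generated by $A$. For any other terminal let $Y_a=a$. In the first case
$$a=\theta(A\to a)^{-1}\Bigl(Y_a-\sum_{\alpha\ne a}\theta(A\to\alpha)Y_{\phi(\alpha)}\Bigr),$$
and the grammar defines $F=\sum_\alpha\theta(S\to\alpha)Y_{\phi(\alpha)}$. This is a presentation of size at most $2n$, which proves part 1.

For part 2, write dots for derivatives. Let $D\psi(Y)[V]$ be the sum over all ways of replacing one occurrence of some $Y_b$ in $\psi(Y)$ by $V_b$. Add a new letter $\bar a$ for each $a$. For $e\in\{0,1\}$, the equations
$$a=\psi_a(Y),\qquad\bar a=D\psi_a(Y)[V]+e\,\dot\psi_a(Y),\qquad F_e=D\sigma(Y)[V]+e\,\dot\sigma(Y)$$
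define a presentation of size $O(n^2)$, since their linear part is block triangular and invertible. The difference of the two solutions $V$ solves $D\psi(Y)[\,\cdot\,]=-\dot\psi(Y)$, whose unique solution is $\dot Y$. So $F_1-F_0=\dot F$, and Lemma 9 applies. ■

### 5.2. The learner

By decreasing $\mu$ we may assume that $1/\mu$ is an integer and at least 2. Given PCFG parameters $\theta$ for a candidate $H$, let $M_{AB}$ be the expected number of occurrences of $B$ on the right of a production of $A$. Let $b_A$ be the probability that this production is lexical.

Let $\Theta(H)$ be the set of $\theta\ge\mu$ for which $\Lambda=M\Lambda+b$ has a solution $\Lambda\ge0$ with $\Lambda_S\le1/\mu$. Since $b_A>0$ for $A\ne S$, such a solution forces $M$ to have spectral radius below 1. The grammar then defines a distribution, and $\Lambda$ is its vector of expected lengths. Reachability gives $\Lambda\le\mu^{-n-1}$, so $\Theta(H)$ is compact.

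Write $\Phi_H(\theta)$ for the vector of probabilities of strings of length at most $\ell$, and $\|\cdot\|$ for the Euclidean norm.

**Lemma 11** *There is a $\Delta=\mu^{2^{O(n\log n)}}$ such that, for all candidates $G,H$ and all $\theta\in\Theta(G)$, $\theta'\in\Theta(H)$:*

1. *if $G$ and $H$ have different languages, then $\|\Phi_G(\theta)-\Phi_H(\theta')\|\ge\Delta$;*
2. *if $G=H\in\mathfrak G_r$, then $\|\Phi_G(\theta)-\Phi_G(\theta')\|\ge\Delta\|\theta-\theta'\|$.*

**Proof** We first show that some positive constant works for each $G,H$. For part 1 this follows from Lemma 10 and compactness.

For part 2, let $\nu_A=\theta(A\to\phi(A))$ and $\nu_S=1$, and define
$$\omega(A\to\alpha)=\theta(A\to\alpha)\,\nu_A^{-1}\prod_{B\in\alpha}\nu_B .$$
Let $\kappa$ be the context that witnesses LUA for $A\to\alpha$. Every tree of $\kappa[\phi(\alpha)]$ uses this production at the gap. Indeed, substituting trees for the $u_i$ in place of the anchors gives a tree of the witness sentence, and without unary cycles a node is determined by its label and span. This gives a form of Clark's parameter identity:
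$$\omega(A\to\alpha)=\frac{\mathbb P(\kappa[\phi(\alpha)])}{\mathbb P(\kappa[\phi(A)])},\tag{3}$$
where the denominator is 1 if $A=S$. The weights $\omega$ and $\theta$ give each tree the same weight, so $\omega$ determines $\theta$. By Lemma 10, $\Phi_G$ is therefore injective on $\Theta(G)$.

Suppose no positive constant works. By compactness and injectivity, there is a point $\theta\in\Theta(G)$ at which $\Phi_G$ has derivative zero along a unit vector $\dot\theta$, where $\sum_\alpha\dot\theta(A\to\alpha)=0$ for all $A$. By Lemma 10 and (3), $\dot\omega=0$. Putting $\xi_A=\dot\nu_A/\nu_A$, this says that
$$\dot\theta(A\to\alpha)=\theta(A\to\alpha)\Bigl(\xi_A-\sum_{B\in\alpha}\xi_B\Bigr).$$
Summing over $\alpha$ gives $\xi=M\xi$. So $\xi=0$ and $\dot\theta=0$, a contradiction.

Now we bound the constants. A tree for a string of length at most $\ell$ has at most $2n\ell$ nodes. Hence $Q=\|\Phi_G(\theta)-\Phi_H(\theta')\|^2$ is an integer polynomial whose degree and coefficient bit size are $n^{O(1)}$. The square of the best constant is the infimum of those $T$ for which there exist admissible $\theta,\theta'$ with $Q\le T$, or, in part 2, with $\theta\ne\theta'$ and $Q\le T\|\theta-\theta'\|^2$.

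A formula with one free variable and $k$ existential variables, whose polynomials have degree at most $D$ and bit size at most $\tau$, has a quantifier-free equivalent whose polynomials have bit size $\tau D^{O(k)}$ (Basu et al., 2006, Theorem 14.16). Here $k=O(n)$. Our positive infimum is therefore a root of a nonzero integer polynomial of bit size $n^{O(n)}\log(1/\mu)$. Cauchy's bound on roots completes the proof. ■

The learner cannot test whether a candidate is in $\mathfrak G_r$, so it uses three comparisons instead. We take $\epsilon\le1$ and $\Delta$ rational, so that step 2 is decidable by quantifier elimination.

**Algorithm 1**

1. Compute the vector $\hat\Phi$ of relative frequencies of the strings of length at most $\ell$.
2. Keep the candidates $H$ for which some $\theta\in\Theta(H)$ has $\|\Phi_H(\theta)-\hat\Phi\|\le\epsilon\Delta/3$.
3. Of these, keep those with the fewest nonterminals.
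4. Of these, keep those with the most derivable productions of the forms allowed in $\mathcal G_r$.
5. Return one with the fewest productions, together with parameters as in step 2. If no candidate is left, return an empty grammar.

**Theorem 12** *For $\delta\le1/8$, Algorithm 1 succeeds with probability at least $1-\delta$ on every target in $\mathfrak P_r(n,\mu)$, given*
$$N=\mu^{-2^{O(n\log n)}}\,\frac{\log(1/\delta)}{\epsilon^2}$$
*sentences.*

**Proof** Let the target be $G;\theta$. The error $\|\hat\Phi-\Phi_G(\theta)\|$ has expectation at most $N^{-1/2}$, and changing one sentence changes it by at most $\sqrt2/N$. By McDiarmid's inequality it is at most $(1+\sqrt{\log(1/\delta)})/\sqrt N\le\epsilon\Delta/3$ with probability at least $1-\delta$. Assume this holds. Then $G$ survives step 2, and by Lemma 11 every survivor has the same language as $G$.

Let $H$ be a survivor, let $a$ be an anchor of $G$, and let $\kappa$ witness that $a$ is essential. In an $H$-tree of $\kappa[a]$, the displayed $a$ is introduced by some $B\to a$. An anchor $b$ of $B$ has $\kappa\in b^\triangleright\subseteq a^\triangleright$, so $b^\triangleright=a^\triangleright$. Different nonterminals of $G$ give different $B$. Thus $G$ survives step 3, and the nonterminals of any other survivor can be identified with those of $G$ in a way that preserves validity.

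All derivable productions are valid, and in $G$ all valid productions are derivable. So $G$ survives step 4, and in every survivor $H$ all valid productions are derivable. Since $H$ has no unary cycles, a production that takes two or more steps to derive is redundant. Hence $H$ contains every production of $G$, and step 5 returns $G$. By Lemma 11 the returned parameters are within $2\epsilon/3$ of $\theta$. ■

## 6. The classes of grammars

Lemma 4 applies to any context automaton, and it is undecidable whether a nondeterministic two-tape automaton accepts every pair of strings over $\{\mathtt0,\mathtt1\}$ (Fischer and Rosenberg, 1968).

Given such an automaton, remove its empty moves and read its second tape in reverse, so that it accepts a set $R$ of contexts. Let $R_{\rm all}$ be the set of all contexts over $\{\mathtt0,\mathtt1\}$. Build a context automaton with
$$\operatorname{supp}f=R\,(\mathtt1\square)\cup\{\mathtt2\square\},\qquad\operatorname{supp}g=R_{\rm all}\,(\mathtt1\square),$$
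in which each context in the support of $g$ labels exactly one path from $p'$ to the final state. The supports are incomparable if $R\ne R_{\rm all}$. Otherwise the first contains the second. In this section $G_1$ is the grammar built from this automaton; it contains $x\rightsquigarrow ba$ but not $y\rightsquigarrow ac$.

**Theorem 13** *For each $r\ge2$, it is undecidable whether a CFG belongs to $\mathfrak G_r$. It is also undecidable whether a PCFG with rational parameters has the same string distribution as a member of $\mathfrak P_r$, or as a member of $\bigcup_{r'}\mathfrak P_{r'}$.*

**Proof** If $R\ne R_{\rm all}$, then $G_1\in\mathfrak G_r$ by Lemma 4.

Suppose $R=R_{\rm all}$. Then $y\rightsquigarrow ac$ is valid. Let $H\in\mathfrak G_{r'}$, for any $r'\ge2$, have the same language as $G_1$. By part 1 of Lemma 4 it has the same nonterminals, and there are no valid unary productions. By completeness, $H$ contains all productions of $G_1$ and also $y\rightsquigarrow ac$. But every sentence has a tree in $G_1$, so this last production is not LUA. Thus no such $H$ exists.

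For the PCFG problems, give the lexical production of a nonterminal probability $3/4$ whenever that nonterminal also has binary productions. Divide the remaining probability of each nonterminal equally among its other productions. The expected length is finite, and the same two cases apply. ■

Clark's Algorithm 2 includes a non-redundant production $y\rightsquigarrow ac$ when its estimate of the corresponding Rényi divergence is finite. This happens when $\kappa[ac]$ occurs in the sample for every $\kappa$ such that $\kappa[y]$ occurs at least $\sqrt N$ times.

**Theorem 14** *There is no computable function $N_0$ such that, for every target in $\mathfrak P_r(n,1/(32n))$ and every $N\ge N_0(n)$, Algorithms 1 and 2 of Clark (2021) construct the target CFG from $N$ sentences with probability at least $1/2$.*

**Proof** Let $n$ be the size of $G_1$. Give each lexical production weight 1 and each binary production weight $\tau=1/(16n)$. Induction on the height of trees gives $1\le I(A)\le2$ for $A\ne S$. After normalisation all parameters are at least $1/(32n)$. Each $A\ne S$ branches with probability at most $1/4$, so the expected length is at most 4. Thus the PCFG is in $\mathfrak P_r(n,1/(32n))$ whenever $R\ne R_{\rm all}$.

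Call $\kappa\in y^\triangleright$ *refuting* if $\kappa[ac]$ is not in the language. Such a context exists exactly when $R\ne R_{\rm all}$. So the length of the shortest one has no computable bound in terms of $n$.

If $\kappa\in y^\triangleright$ is not refuting, then $\kappa[ac]$ has at least as many trees as $\kappa[y]$, and so $\mathbb P(\kappa[ac])\ge\tau\,\mathbb P(\kappa[y])$. Let $X_\kappa$ count the occurrences of these two sentences in the sample. Given $X_\kappa\ge\sqrt N$, the probability that $\kappa[ac]$ is absent is at most $(1+\tau)^{-\sqrt N}$. Since $\sum_\kappa\Pr(X_\kappa\ge1)\le N$, the probability that a non-refuting context makes the estimate infinite is at most $N(1+\tau)^{-\sqrt N}$.

Suppose $N_0$ exists. Compute from $n$ some $N\ge N_0(n)$ for which this bound is below $1/8$. Take $N$ also large enough that the sentence $\langle z,1,3\rangle by$, whose probability is at least $(32n)^{-5}$, occurs at least $\sqrt N$ times with probability at least $7/8$. In that event the estimate is a maximum over a nonempty set.

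There is an instance with $R\ne R_{\rm all}$ whose shortest refuting context is longer than $32N$. By Markov's inequality, the sample contains a sentence that long with probability at most $1/8$. So with probability at least $5/8$ the estimate is finite. The algorithm then adds the invalid production $y\rightsquigarrow ac$, unless it has already made an error in the nonterminals or in the unary or lexical productions. ■

## 7. Conclusion

For this class strong learning is far more expensive than weak learning. A target has trees of expected size at most $2n/\mu$, so rounding its parameters to precision $\epsilon\mu/n^2$ moves its distribution by $O(\epsilon)$ in total variation. The minimum distance estimator of Yatracos (1985) therefore learns the string distribution, with constant confidence, from $O(n\epsilon^{-2}\log(n/(\epsilon\mu)))$ sentences. Learning the trees takes doubly exponentially many.

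Two features of our examples are necessary. The first is ambiguity. Applying Lemma 10 with all weights equal to 1, two unambiguous anchored grammars with different languages differ on a string of length at most $\ell$. Their distributions are therefore at distance at least $\mu^{2n\ell}$. The second is fine tuning: no parameter is small, but some combinations of parameters are. If all parameters are multiples of $1/D$, then Lemma 10 shows that distinct distributions are at distance at least $D^{-2n\ell}$. Our bound is thus a worst case over real parameters, and does not conflict with the good behaviour that Clark and Fijalkow (2020) report on synthetic grammars.

We do not know whether the true top exponent is $n$, $n\log n$, or something between.
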